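# Nearly Linear Width Suffices for Gaussian Process Inference with Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the infinite-width limit, regularized training of a shifted neural network returns the posterior mean of the Gaussian process whose covariance is the Neural Tangent Kernel (NTK-GP). Two gaps separate this fact from inference with a finite network: (i) the available bounds for deep networks ask for a width that is a high power of the sample size, and (ii) they do not compare the error with the posterior uncertainty. We address both. Consider a network of any fixed depth and width $n$, with an activation such as tanh or softplus, trained on $N$ arbitrary unit inputs whose labels follow the NTK-GP with noise variance $\beta$. We prove that if $N/\beta\le n^{1-\gamma}$ for some $\gamma>0$, then gradient flow converges, and its prediction lies within $n^{o(1)}\sqrt{N/(\beta n)}$ posterior standard deviations of the posterior mean. The same width yields posterior samples, with the posterior covariance correct to the same relative accuracy. For fixed $\beta$, we prove a matching lower bound at every depth.

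## 1 Introduction

The Neural Tangent Kernel (NTK) describes the training of very wide networks (Jacot et al., 2018; Lee et al., 2019). Calvo-Ordoñez et al. (2025) turned this description into a method of Gaussian process regression. They showed that penalizing the distance to initialization, as proposed by Hu et al. (2020), produces observation noise, and that shifting the output produces any prior mean. One training run then replaces the inversion of a kernel matrix.

Their theorem fixes the dataset and lets the width grow. The method, however, is of interest for large datasets, so its value depends on how the width must scale with the sample size. Existing analyses of trained deep networks need a cubic or higher power. They also bound absolute error, whereas a Bayesian user needs the error to be small compared with the posterior standard deviation, which can be of order $N^{-1/2}$.

Linearization arguments cannot easily be pushed further. When the labels are noisy, the parameters can travel a distance of order $\sqrt N$. The usual bound on the linearization error is then $N/\sqrt n$, which says nothing below quadratic width. We instead expand the dynamics to arbitrarily high order and show that each order gains a factor $\sqrt{N/(\beta n)}$.

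We make three contributions:

- We prove that a network of any fixed depth computes the NTK-GP posterior mean at nearly linear width, with error measured in posterior standard deviations. All layers are trained. No assumption is made on the input dimension, the separation of the inputs or the smallest eigenvalue of the kernel.
- We prove that the resulting rate in $N/n$ is optimal at every depth, up to a factor $n^{o(1)}$.
- We show that networks of the same width produce posterior samples with the correct covariance.

## 2 Preliminaries

**Parametrization.** Inputs are unit vectors $x\in\mathbb R^d$. The network has $L\ge1$ hidden layers of width $n$ in NTK parametrization. With $x^0:=\sqrt n\,x$,

$$h^l:=n^{-1/2}W^lx^{l-1}+b^l,\qquad x^l:=\phi(h^l),\qquad f(x,\theta):=h^{L+1}\in\mathbb R .$$

The initial parameter vector $\theta_0$ is standard Gaussian. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product.

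**Activations.** We assume that $\phi$ is real on $\mathbb R$ and holomorphic in a strip $|\operatorname{Im}z|<a$, with $\phi'$ bounded on each narrower strip. We also assume that some derivative of $\phi$ has the form $\int e^{i\nu t}\rho(\nu)\,d\nu$, where $\rho$ is even, integrable and at least $ce^{-a|\nu|}$ for some $c>0$.

The derivative of the logistic function has Fourier transform $G(\nu)=\pi\nu/\sinh(\pi\nu)$. Hence the logistic function, tanh and softplus qualify. So does SiLU, whose second derivative has transform $G-\nu G'\ge G$.

**Neural Tangent Kernel.** Let $J(x,\theta)$ be the parameter Jacobian, and let $\hat\Theta(x,x'):=J(x,\theta_0)J(x',\theta_0)^\top$. Put $C^1(x,x')=\Theta^1(x,x'):=x\cdot x'+1$. For $h\sim\mathcal{GP}(0,C^l)$ define

$$K^l_\psi(x,x'):=\mathbb E\,\psi(h(x))\psi(h(x')),\qquad C^{l+1}:=K^l_\phi+1,\qquad \Theta^{l+1}:=C^{l+1}+K^l_{\phi'}\circ\Theta^l .$$

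The analytical NTK is $\Theta:=\Theta^{L+1}$. The same symbols denote the kernel matrices on the training inputs $\mathbf x=(x_1,\dots,x_N)$. Set $A:=\Theta+\beta I$ and $w_x:=A^{-1}\Theta(\mathbf x,x)$. For a prior mean $m$ and labels $\mathbf y$, the NTK-GP posterior has mean, covariance and variance

$$\mu(x)=m(x)+w_x^\top(\mathbf y-m(\mathbf x)),\qquad \Sigma(x,x')=\Theta(x,x')-w_x^\top Aw_{x'},\qquad\sigma(x)^2=\Sigma(x,x).$$

**Training.** Following Calvo-Ordoñez et al. (2025), we train the shifted network $\tilde f(x,\theta):=f(x,\theta)-f(x,\theta_0)+m(x)$ by the gradient flow

$$\dot\theta_t=-\partial_\theta\mathcal L^\beta(\theta_t),\qquad \mathcal L^\beta(\theta):=\tfrac12|\tilde f(\mathbf x,\theta)-\mathbf y|^2+\tfrac\beta2|\theta-\theta_0|^2 .\tag{1}$$

## 3 Motivation

Tracking the constants in Calvo-Ordoñez et al. (2025), for labels of order one and no lower bound on $\lambda_{\min}(\Theta)$, gives an error bound of order $(N/\beta)^3/\sqrt n$ up to logarithms. A guarantee that begins at width $N^6$ cannot justify replacing a Cholesky factorization, which costs $N^3$ operations.

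> **Main Research Question.** How wide must a deep network be, relative to the number of observations, for the flow (1) to reproduce the NTK-GP posterior up to a vanishing fraction of the posterior uncertainty?

Section 4 shows that nearly linear width is enough for the mean and identifies the rate (Theorems 4.1 and 4.3). Section 5 treats samples and the covariance (Theorem 5.1).

## 4 The Posterior Mean at Nearly Linear Width

Throughout, let

$$\varepsilon:=\sqrt{\frac{N}{\beta n}},\qquad T:=\frac{(\log n)^2}{\beta}.$$

**Theorem 4.1.** *Fix $L$, $\phi$, $\kappa\ge1$ and $\gamma,\eta,D>0$. The following holds for all $n$ above a threshold depending only on these. Let $\beta\in(0,1]$ and $N/\beta\le n^{1-\gamma}$. Let $x_1,\dots,x_N,x$ be arbitrary unit vectors in any dimension. Let $\mathbf y-m(\mathbf x)$ be centered Gaussian, independent of $\theta_0$, with covariance at most $\kappa(\Theta+\beta I)$. Then, with probability at least $1-n^{-D}$, the flow (1) converges and*

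$$\sup_{t\ge T}|\tilde f(x,\theta_t)-\mu(x)|\le n^\eta\sqrt{\frac{N}{\beta n}}\;\sigma(x).$$

Labels drawn from the NTK-GP satisfy the hypothesis with $\kappa=1$. By a union bound, the conclusion holds simultaneously at polynomially many test points. The theorem also covers a fixed regression function.

**Corollary 4.2.** *The same conclusion holds if $\mathbf y\sim\mathcal N(m(\mathbf x)+f_*(\mathbf x),\beta I)$, where $f_*$ has squared norm at most $\kappa$ in the reproducing kernel Hilbert space of $\Theta$.*

*Proof.* Put $v=f_*(\mathbf x)$, so that $vv^\top+\beta I\preceq\kappa A$. The density of $\mathcal N(v,\beta I)$ with respect to $\mathcal N(0,vv^\top+\beta I)$ is at most $(e(1+|v|^2/\beta))^{1/2}=O(\sqrt n)$. Apply Theorem 4.1 with $D+1$. ∎

We prove Theorem 4.1 in Appendices A–F. The main idea is that training moves the parameters in directions that are spread over all neurons and depend only weakly on each one. We show that differentiating the whitened output $A^{-1/2}f(\mathbf x,\theta)$ in such directions gains a factor $\varepsilon$ at each order beyond the first, and that the operations in the training dynamics preserve this class of directions.

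The difficulty is that the neurons of a deep network are dependent, and the training directions depend on all of them. We handle this with a matrix Rosenthal inequality for dependent summands (Lemma A.3). It reduces operator norm bounds to Gaussian integrals over the weights of a single neuron.

### 4.1 Optimality of the Rate

**Theorem 4.3.** *Fix $L$, $\phi$, $\gamma>0$ and $\beta\in(0,1]$. There is $c>0$ such that the following holds for large $n$ and $2\le N\le n^{1-\gamma}$. If $x_1,\dots,x_N,x$ are orthonormal and $\mathbf y\sim\mathcal N(m(\mathbf x),\Theta+\beta I)$, then for every $t\ge T$,*

$$\mathbb E\min\{1,|\tilde f(x,\theta_t)-\mu(x)|^2\}\ge c\,\frac Nn .$$

The proof is in Appendix H. Since $\sigma(x)$ is bounded, the worst-case relative error at fixed noise level is $n^{o(1)}\sqrt{N/n}$ throughout this range of widths.

## 5 Posterior Samples and the Posterior Covariance

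To sample from the posterior we randomize the prior mean and the labels, as in Osband et al. (2018) and He et al. (2020). Draw, independently of everything else, a second initialization $\theta_0'$, a standard Gaussian parameter vector $g$, and $\nu\sim\mathcal N(0,\beta I_N)$. Run (1) with labels $\mathbf y+\nu$ and prior mean $m(\cdot)+J(\cdot,\theta_0')g$. Call the limiting predictor $f^{\rm s}$. No kernel matrix is formed.

**Theorem 5.1.** *Assume the hypotheses of Theorem 4.1. There is a process $G$ which, given $(\theta_0',\mathbf y)$, is centered Gaussian with a covariance $\hat\Sigma$ depending only on $\theta_0'$, and which has the following property. For any unit vectors $x,x'$, with probability at least $1-n^{-D}$,*

$$|f^{\rm s}(x)-\mu(x)-G(x)|\le n^\eta\varepsilon\,\sigma(x),\qquad|\hat\Sigma(x,x')-\Sigma(x,x')|\le n^\eta\varepsilon\,\sigma(x)\sigma(x').$$

The proof is in Appendix G. Both errors are relative. Pointwise credible intervals and posterior correlations are therefore asymptotically correct even where the posterior variance is very small.

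## 6 Related Work

**Linearization.** Lee et al. (2019) and Liu et al. (2020) explain linearization through the small Hessian of a wide network, and Calvo-Ordoñez et al. (2025) extend it to the flow (1). Arora et al. (2019) prove equivalence with kernel regression at polynomial width. Huang and Yau (2020) introduce a hierarchy of higher-order kernels and reach cubic width under nondegeneracy conditions. Our expansion is related to that hierarchy and to the perturbation theory of Roberts et al. (2022). Mosig García (2026) obtains rates in $n$ for general architectures on a fixed dataset.

**Dependence on the Sample Size.** The closest result we know for smooth deep networks is that of Zhou et al. (2026). They bound the squared $L^2$ distance to kernel gradient descent by $\tilde O(d\tau^4/n)$, where $\tau$ is the training horizon for the averaged loss. The horizon corresponding to noise level $\beta$ is $\tau=N/\beta$. Their assumptions on labels and activations differ from ours. Nguyen and Mücke (2023) obtain minimax rates at smaller widths for one hidden layer. For deep networks, linear width is known to suffice for positivity of the NTK at initialization (Banerjee et al., 2023), and for a surrogate with fixed activation patterns (Noy et al., 2021). Measuring kernel error relative to $\Theta+\beta I$ follows Avron et al. (2017).

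**Posterior Uncertainty.** He et al. (2020) and Calvo-Ordoñez et al. (2024) compute NTK-GP uncertainty by gradient descent in the infinite-width limit. The sampling recipe in Section 5 is essentially that of He et al. Our contribution there is the finite-width guarantee.

## 7 Conclusion and Future Work

For the networks studied here, the ratio of sample size to width controls the accuracy of NTK-GP inference at every fixed depth. Our results concern gradient flow with Gaussian labels, and the constants depend on the depth. The activation assumption excludes ReLU and GELU. We have not shown that the dependence on $\beta$ is optimal. It remains open to remove the factor $n^\eta$ and to describe the trained network when $n$ is proportional to $N$.

## A Gaussian Tools

We work under the hypotheses of Theorem 4.1, so $n^{-1/2}\le\varepsilon\le n^{-\gamma/2}$ and $N/n\le\beta\le1$. By rotation invariance we restrict the first layer to the span of the inputs involved. All arrays then have polynomially many entries in $n$.

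We use the stochastic domination notation of random matrix theory. For deterministic $s\ge n^{-C}$, write $X\prec s$ if

$$(\mathbb E\|X\|^p)^{1/p}\le C_{p,\eta}\,n^\eta s\quad\text{for all }p\ge1,\ \eta>0,$$

uniformly in the data and in all indices. This relation passes to products, conditional expectations and maxima over polynomially many indices. It implies $\|X\|\le n^\eta s$ *with overwhelming probability*, meaning probability $1-O(n^{-D})$ for every $D$. The converse holds whenever $X\prec n^C$ for some $C$.

Let $\omega$ be the standard Gaussian vector containing all the randomness, and let $g$ be an independent copy. Derivatives in $\omega$ are written $\nabla$. Derivatives in the network parameters are written $\partial$, with $\partial_q$ the derivative in direction $q$. For a family $Y=(Y_m)$ indexed by the coordinates of $\omega$, set

$$Y[g]:=\sum_mg_mY_m,\qquad\delta(Y):=\sum_m\Big(\omega_mY_m-\frac{dY_m}{d\omega_m}\Big).$$

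We use three standard inequalities.

- **(G1)** (Pisier, 1986.) If $\mathbb E_S$ integrates a set $S$ of coordinates, then $\mathbb E\|X-\mathbb E_SX\|^p\le(\pi/2)^p\,\mathbb E\|\nabla_SX[g]\|^p$ in any norm.
- **(G2)** (Meyer's inequality; Nualart, 2006.) For scalar $Y_m$ and $p>1$, we have $\mathbb E|\delta(Y)|^p\le C_p\,\mathbb E(|Y|+|\nabla Y|)^p$.
- **(G3)** (Matrix Khintchine inequality; Tropp, 2015.) If $\sum Y_mY_m^\top\prec s^2$ and $\sum Y_m^\top Y_m\prec s^2$, then $Y[g]\prec s$.

Call a smooth array $X(\omega)$ *tame* if $|\nabla^jX|\prec n^C$ for all $j\ge0$, with $C$ independent of $j$. Tameness is preserved by sums of polynomially many terms, products, derivatives, $\delta$, conditional expectations and Ornstein–Uhlenbeck semigroups.

The network at initialization is tame. Indeed, the mixed derivatives of $h^l_k$ in independent Gaussian directions $g_1,\dots,g_j$ are Gaussian given the lower layers. Induction on $l$ bounds their moments by constants. Since $|\nabla^jh^l_k|^2=\mathbb E_g(\nabla^jh_k^l[g_1,\dots,g_j])^2$, the moments of $|\nabla^jh^l_k|$ are bounded too. By the chain rule, $\psi(h_k^l)$ is tame whenever all derivatives of $\psi$ grow polynomially.

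The next lemma uses the rotation argument for Gaussian Bernstein–Markov inequalities (see Eskenazis and Ivanisvili, 2018).

**Lemma A.1.** *If $X$ is a tame matrix and $X\prec s$, then $\nabla X[g]\prec s$. In particular, $|\nabla X|\prec s$ if $X$ is a vector.*

*Proof.* Let $X_r$ be the Hermite truncation of $X$ at degree $r=\lceil n^\eta\rceil$. For every $j\geq 1$,

$$\mathbb E|X-X_r|^2+\mathbb E|\nabla(X-X_r)|^2\le C_jr^{1-j}\,\mathbb E|\nabla^jX|^2.$$

By tameness, the left side is smaller than any power of $n$.

The map $t\mapsto X_r(\omega\cos t+g\sin t)$ is a trigonometric polynomial of degree at most $r$. M. Riesz's interpolation formula writes its derivative at zero, $\nabla X_r[g]$, as a combination of its values at $2r$ fixed points, with coefficients of total absolute value $r$. Each value has the law of $X_r$. Hence $\|\nabla X[g]\|\le Cn^{2\eta}s$ with overwhelming probability. ∎

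**Lemma A.2.** *If $Y$ is a tame family of matrices and $Y[g]\prec s$, then $\delta(Y)\prec s$.*

*Proof.* By symmetric dilation we may assume that $S=\delta(Y)$ is symmetric. For even $p$ put $[S]_p=(\mathbb E\operatorname{tr}S^p)^{1/p}$. Gaussian integration by parts and Hölder's inequality give

$$[S]_p^p=\mathbb E\operatorname{tr}\big(Y[g]\,\nabla(S^{p-1})[g]\big)\le p\,[Y[g]]_p\,[\nabla S[g]]_p\,[S]_p^{p-2}.$$

The norm $[\cdot]_p$ agrees with the $L^p$ operator norm up to a factor $n^{C/p}$. So, by Lemma A.1, $S\prec s'$ implies $S\prec\sqrt{ss'}$. Start from $s'=n^C$ and iterate. ∎

The following lemma extends the matrix Rosenthal inequality to dependent tame summands, at the cost of a factor $n^\eta$. For earlier semigroup arguments in matrix concentration, see Huang and Tropp (2021).

**Lemma A.3.** *Let $\mathbb E_1,\dots,\mathbb E_n$ integrate disjoint sets of coordinates. Let $X_1,\dots,X_n\succeq0$ be tame matrices, each of which may depend on all of $\omega$. If $X_k\prec s$ and $\sum_k\mathbb E_kX_k\prec s$, then $\sum_kX_k\prec s$.*

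*Proof.* Let $P^k_t$ and $\nabla_k$ be the Ornstein–Uhlenbeck semigroup and the gradient on the $k$th set. Put $S_t=\sum_kP^k_tX_k$. Then

$$S_t-S_\infty=\delta(Y),\qquad Y=\int_t^\infty\sum_k\nabla_kP^k_uX_k\,du .$$

Suppose that $S_t\prec s'$ uniformly in $t\geq 0$, with $s'\ge s$. This holds for $s'=ns$. Mehler's formula and Bessel's inequality give, with $m$ ranging over the $k$th set,

$$\sum_m\Big(\frac{d}{d\omega_m}P^k_uX_k\Big)^2\preceq\frac{P^k_u(X_k^2)}{e^{2u}-1}.$$

Moreover, $X_k^2\preceq n^\eta sX_k+\|X_k\|^2\mathbf 1\{\|X_k\|>n^\eta s\}I$. Hence $\sum_kP^k_u(X_k^2)\prec ss'$.

The function $(e^{2u}-1)^{-1/2}$ is integrable on $(0,\infty)$, so (G3) gives $Y[g]\prec\sqrt{ss'}$. By Lemma A.2 and $S_\infty\prec s$, we get $S_t\prec\sqrt{ss'}$ uniformly in $t$. Iterate, and take $t=0$. ∎

## B Two Properties of the Analytical NTK

Call a positive semidefinite $N\times N$ matrix $M$, possibly random, *dominated* if $A^{-1/2}MA^{-1/2}\prec1$. Let $\mathcal A$ be the algebra of functions that are real on $\mathbb R$ and holomorphic in $|\operatorname{Im}z|<a$, with polynomial growth on each narrower strip. It contains $\phi$ and is closed under differentiation.

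**Lemma B.1.** *For $l\le L$ and $\psi\in\mathcal A$, the matrices $C^l$ and $K^l_\psi$ are dominated. The entrywise product of two dominated matrices is dominated.*

*Proof.* For deterministic matrices, write $M\lesssim M'$ if $M\preceq C_\eta n^\eta(M'+\beta I)$ for all $\eta>0$. This relation is transitive. By the Schur product theorem, it respects entrywise products of positive semidefinite matrices with bounded diagonals.

Let $q=C^l(x,x)$, which does not depend on $x$, and put

$$R=C^l/q,\qquad\varpi_j=e^{-2a\sqrt{j/q}},\qquad\Xi_l=\sum_{j\ge0}\varpi_jR^{\circ j}.$$

If $0\le c_j\le C_\eta\varpi_j^{1-\eta}$ for all $\eta>0$, then $\sum c_jR^{\circ j}\lesssim\Xi_l$. To see this, compare termwise when $\varpi_j\ge n^{-6}$. The remaining terms have total operator norm $O(Nn^{-2})$. Since $\varpi_i\varpi_{j-i}\le\varpi_j$, it follows that $\Xi_l\circ\Xi_l\lesssim\Xi_l$.

We have $K^l_\psi=\sum\psi_j^2R^{\circ j}$, where $\psi_j=(q^j/j!)^{1/2}\,\mathbb E\psi^{(j)}(\sqrt qZ)$ and $Z\sim\mathcal N(0,1)$. We use the following theorem of Hille (1940). If a function is holomorphic in $|\operatorname{Im}z|<\tau$ and is $O(e^{-\tau|\operatorname{Re}z|})$ on each narrower strip, then its coefficients in the orthonormal Hermite functions are $O(e^{-\tau'\sqrt{2j}})$ for every $\tau'<\tau$. Applied to $\psi(\sqrt{2q}z)e^{-z^2/2}$, it gives $\psi_j^2\le C_\eta\varpi_j^{1-\eta}$. Thus $K^l_\psi\lesssim\Xi_l$.

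Conversely, let $\phi^{(i)}$ be the derivative in the activation assumption. For even $j-i\ge0$,

$$|\phi_j|=\Big(\frac{q^j}{j!}\Big)^{1/2}\int\nu^{j-i}e^{-q\nu^2/2}\rho(\nu)\,d\nu\ge c(1+j)^{-C}\varpi_j^{1/2}.$$

Here we restricted the integral to $[\sqrt{j/q},\sqrt{j/q}+1]$ and used Stirling's formula. The bias gives $R\succeq\mathbf 1\mathbf 1^\top/q$, so $R^{\circ j}\preceq qR^{\circ(j+1)}$, which covers the remaining $j$. Truncating as before yields $\Xi_l\lesssim K^l_\phi$.

We now have $C^l\lesssim\Xi_l\lesssim C^{l+1}$ and $C^{L+1}\preceq\Theta$. Therefore $\Xi_l\lesssim\Xi_L\lesssim\Theta$, which proves the first claim. The recursion defining $\Theta$ gives $\Theta\lesssim\Xi_L$. Hence $\Theta\circ\Theta\lesssim\Theta$, so $A\circ A$ is dominated. The second claim follows from the Schur product theorem. ∎

**Lemma B.2.** *Let $\hat C^l(x,x')=1+x^{l-1}(x)\cdot x^{l-1}(x')/n$ at initialization. Entrywise, $\hat C^l-C^l\prec n^{-1/2}$ and $\mathbb E\hat\Theta-\Theta\prec n^{-1}$.*

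*Proof.* Feed $x$ to the network with parameters $\theta_0$, and $x'$ to the network with parameters $r\theta_0+\sqrt{1-r^2}\,\theta_0'$, where $r\in[0,1]$ and $\theta_0'$ is an independent copy. Let $\hat C^l_r$ be the $2\times2$ covariance of the two preactivations in layer $l$, given the lower layers.

The matrix $\hat C^{l+1}_r$ is an average of $n$ conditionally independent matrices with mean $\mathcal T_r(\hat C^l_r)$, for a deterministic map $\mathcal T_r$. By Gaussian integration by parts, all derivatives of $\mathcal T_r$ grow polynomially on the positive semidefinite cone. Let $C^l_r$ be the deterministic iterates of $\mathcal T_r$. Induction and second-order Taylor expansion give, uniformly in $r$,

$$\hat C^l_r-C^l_r=O(n^{-1/2})\ \text{in every }L^p,\qquad\mathbb E\hat C^l_r-C^l_r=O(n^{-1}).$$

The case $r=1$ is the first claim.

Let $v(r)$ be the off-diagonal entry of $\mathbb E\hat C^{L+1}_r-C^{L+1}_r$. The Hermite expansion of $f$ and the recursion for $\Theta$ give $v'(1)=\mathbb E\hat\Theta(x,x')-\Theta(x,x')$. Each derivative of $v$ is bounded on $[0,1]$ uniformly in $n$, because $\mathbb E|\nabla^jf|^2\le C_j$. The interpolation inequality

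$$\|v'\|_\infty\le C_j\big(\|v\|_\infty+\|v\|_\infty^{1-1/j}\|v^{(j)}\|_\infty^{1/j}\big),$$

with $j$ large, gives the second claim. ∎

## C The Network along Delocalized Directions

### C.1 Sizes and jets

Write $\omega=(\theta_0,\zeta,g^{(1)},g^{(2)},\dots)$. The centered labels are a linear function of $\zeta$, and the $g^{(i)}$ are finitely many auxiliary Gaussian parameter vectors. We may append new coordinates to $\zeta$, or new auxiliary vectors, at any time.

From now on $k$ ranges over hidden neurons. The *block* of $k$ consists of its incoming weights, its bias and its outgoing weights. Let $\Pi_k$ be the projection onto this block. The operators $\mathbb E_k$ and $\nabla_k$ act on this block in $\theta_0$ and in every $g^{(i)}$. Blocks of neurons in the same layer are disjoint.

Let $\iota$ negate $\zeta$ and the output-layer coordinates of every parameter vector. It preserves the law of $\omega$, and $f(x,\iota\theta)=-f(x,\theta)$.

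**Definition.** Let $Y$ be a tame function of $(\theta_0,\zeta)$ such that

$$\|\nabla Y\|\prec s,\qquad|\nabla_kY|\prec\varepsilon s\quad\text{for all }k.$$

If $Y$ takes values in $\mathbb R^N$, it has *size* $s$ when also $Y(\iota\omega)=-Y(\omega)$. If $Y$ is a parameter vector, it has *size* $s$ when also $Y(\iota\omega)=\iota Y(\omega)$ and $\Pi_kY\prec\varepsilon s$ for all $k$.

Let $\Gamma$ be a parameter vector of size $1/\varepsilon$. Then $\Gamma\prec\sqrt n$: every coordinate but the output bias lies in a block, and that coordinate is centered and hence $\prec1/\varepsilon$ by (G1). Put

$$\Gamma^k:=(I-\Pi_k)\mathbb E_k\Gamma .$$

This vector has size $1/\varepsilon$ and does not depend on block $k$. By (G1), $\Gamma-\Gamma^k\prec1$.

To treat all orders of differentiation together, we work over the algebra $\mathbb R[\lambda_1,\dots,\lambda_j]/(\lambda_1^2,\dots,\lambda_j^2)$, for any fixed $j\ge0$. A *jet* is a parameter

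$$\hat\theta=\theta_0+\sum_{\alpha\le j}\lambda_\alpha(\Gamma_\alpha+G_\alpha).$$

Each $\Gamma_\alpha$ has size $1/\varepsilon$. Each $G_\alpha$ is a possibly empty sum of auxiliary Gaussians, with different summands for different $\alpha$.

In Appendices C–E, a hat on a function of $\theta$ denotes evaluation at $\hat\theta$ by Taylor expansion. The coefficient of $\prod_{\alpha\in S}\lambda_\alpha$ is thus the mixed derivative at $\theta_0$ in the directions indexed by $S$. In expressions such as $\partial^2\hat f$, we differentiate first and then evaluate. Bounds apply to every coefficient, and identities between functions of $\theta$ remain valid for jets.

The following leave-one-out step, a form of the cavity method, makes one neuron exactly Gaussian. With fresh auxiliary vectors $\tilde g_\alpha$, define the jet

$$\hat\theta^k:=\theta_0+\sum_\alpha\lambda_\alpha(\Gamma^k_\alpha+G_\alpha+\tilde g_\alpha).$$

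Its block $k$ is centered Gaussian and independent of its other coordinates.

Any vector-valued affine map $\Phi$ satisfies $|\Phi(v)|^2\le(1+|v|^2)\,\mathbb E|\Phi(\tilde g)|^2$ by Cauchy–Schwarz. Apply this once for each $\alpha$. For any $\Phi$ that is affine in each of the $j$ directions, we obtain

$$|\Phi(\hat\theta)|^2\le\prod_\alpha\big(1+|\Gamma_\alpha-\Gamma^k_\alpha|^2\big)\;\mathbb E_{\tilde g}|\Phi(\hat\theta^k)|^2 .\tag{2}$$

The prefactor is $\prec1$ and does not depend on $\Phi$.

### C.2 Bounds at a single input

Define the backward variables by $e^{L+1}=\sqrt n$, $z^l=n^{-1/2}(W^{l+1})^\top e^{l+1}$ and $e^l=\phi'(h^l)\circ z^l$. Then

$$\partial_{W^l}f=n^{-1}e^l(x^{l-1})^\top,\qquad\partial_{b^l}f=n^{-1/2}e^l .\tag{3}$$

For a parameter direction $q$, let $|q|_{k,x}$ be the Euclidean norm of all coefficients of $\partial_q\hat h_k(x)$ and $\partial_q\hat z_k(x)$. We drop $x$ when it is fixed.

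**Lemma C.1.** *The following hold for every jet and every unit input.*

*(i) $\hat h_k\prec1$ and $\hat z_k\prec1$.*

*(ii) $\Pi_k\partial\hat f\prec n^{-1/2}$ and $\partial^2\hat f\prec n^{-1/2}$. Moreover, there is $\Omega\prec1$ such that, for all unit $p,q,q'$,*

$$\sum_k|q|_k^2\le\Omega,\qquad|\Pi_k\partial_q\partial\hat f|\le\Omega\Big(\frac{|q|_k}{\sqrt n}+\frac1n\Big),$$

$$|\partial^3\hat f[p,q,q']|\le\Omega\Big(\frac1{\sqrt n}\sum_k|p|_k|q|_k|q'|_k+\frac1n\Big).$$

*(iii) Let neuron $k$ lie in layer $l$ and have outgoing weights $c$. At the jet $\hat\theta^k$,*

$$\hat z_k-n^{-1/2}\,\hat c\cdot\mathbb E_k\hat e^{l+1}\prec\sqrt{\beta/N}.$$

*(iv) Let $q$ be a random unit vector that does not depend on block $k$ and satisfies $\Pi_kq=0$. Then $|q|_k\prec n^{-1/2}$, uniformly over the choice of $q$.*

*Proof.* (i) At $\hat\theta^k$, the coefficients of $\hat h_k$ are conditionally Gaussian with variance $O(1+|\hat x^{l-1}|^2/n)$. Induction on $l$ and (2) give $\hat h_k\prec1$ for all jets. Also $\hat W^l\prec\sqrt n$ for $l\ge2$, since $\Gamma_\alpha\prec\sqrt n$.

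For $\hat z_k$ we induct downward on $l$ and work at $\hat\theta^k$. Let $M$ be the Jacobian of $e^{l+1}$ with respect to $h^{l+1}$, and put $\Lambda=n^{-1/2}\operatorname{tr}M$. By (3), $M$ is $\sqrt n$ times the Hessian of $f$ in $b^{l+1}$, and $\Lambda$ is the corresponding Laplacian. The induction hypothesis and the chain rule give $\hat M\prec1$.

The vector $e^{l+1}$ depends on block $k$ only through $n^{-1/2}\phi(h_k)c$. Hence $|\nabla_k\hat e^{l+1}|\prec1$, and $Y:=\hat e^{l+1}-\mathbb E_k\hat e^{l+1}\prec1$ by (G1). The divergence of $e^{l+1}$ in $c$ is $\phi(h_k)\Lambda$. Applying (G2) to each Gaussian component of $\hat c$ in the product $\hat c\cdot Y$ gives

$$\big|\hat z_k-n^{-1/2}\hat c\cdot\mathbb E_k\hat e^{l+1}\big|\le\Omega'\,n^{-1/2}(1+|\hat\Lambda|),\qquad\Omega'\prec1.\tag{4}$$

The term $n^{-1/2}\hat c\cdot\mathbb E_k\hat e^{l+1}$ is conditionally Gaussian and $\prec1$, and $\hat\Lambda\prec\sqrt n$. So $\hat z_k\prec1$ at $\hat\theta^k$. By (2), the same holds at $\hat\theta$.

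(ii) Differentiating the forward and backward recursions and using (i) gives $\sum_k|q|_k^2\le\Omega$. The bounds on first and second derivatives then follow from (3).

For the third derivative, note that $\sqrt nf$ is the stationary value, over $(h,x,z,e)$, of

$$\mathcal F=\sqrt n\,h^{L+1}+\sum_{l\le L}z^l\cdot(\phi(h^l)-x^l)+\sum_{l\le L+1}e^l\cdot(n^{-1/2}W^lx^{l-1}+b^l-h^l).$$

In the chain rule, terms containing second or third derivatives of $(h,x,z,e)$ vanish, by the stationarity equations and their first derivatives. This is the $2n+1$ rule of perturbation theory. So $\sqrt n\,\partial^3f$ equals the third derivative of $\mathcal F$ evaluated on the first variations. The terms $z_k\phi(h_k)$ give the sum over $k$, and the trilinear terms $n^{-1/2}e\cdot Wx$ give the term $1/n$.

(iii) Sum the third-derivative bound over $p=q'$ ranging through the coordinate vectors of $b^{l+1}$. Since $\sum_p|p|_k^2\prec1$ and $\sum_k|q|_k\le\sqrt{Ln\Omega}$, we get $\partial\hat\Lambda\prec1$. The directions of the jet have Jacobians $\prec1/\varepsilon$, so $\nabla\hat\Lambda\prec1/\varepsilon$.

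The variable $\hat\Lambda$ is odd under $\iota$, so it has mean zero. By (G1), $\hat\Lambda\prec1/\varepsilon$. Insert this in (4) and use $1/(\varepsilon\sqrt n)=\sqrt{\beta/N}$.

(iv) By (2), we may work at $\hat\theta^k$. There, $\partial_q\hat h_k$ is conditionally Gaussian with variance $O(|\partial_q\hat x^{l-1}|^2/n)\prec1/n$.

Next, $\partial_q\hat z_k=n^{-1/2}\hat c\cdot Y$ with $Y=\partial_q\hat e^{l+1}\prec1$. The Jacobian of $Y$ in $c$ is $n^{-1/2}\partial_q(\phi(\hat h_k)\hat M)$, whose Frobenius norm is $\prec1$ by (ii). Its trace is $\partial_q(\phi(\hat h_k)\hat\Lambda)\prec1$. Now (G2) gives $\hat c\cdot Y\prec1$. ∎

## D Boundedness of the Whitened Jacobian

**Lemma D.1.** *For every jet, $A^{-1/2}J(\mathbf x,\hat\theta)\prec1$.*

*Proof.* For vectors $\Phi_k=(\Phi_k(x_i))_{i\le N}$ indexed by the neurons of a layer, put

$$\mathcal G[\Phi]=\frac1n\sum_k\Phi_k\Phi_k^\top,\qquad\mathcal K[\Phi]=\mathbb E_k[\Phi_k\Phi_k^\top]\ \text{ evaluated at }\hat\theta^k .$$

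By (3) and Lemma B.1, it suffices to show that $\mathcal G[\Phi]$ is dominated when $\Phi$ is a coefficient of $\hat x^l$ or of $\hat e^l$. This holds for $x^0$ and $e^{L+1}$, because $C^1$ is dominated.

**First step: reduction to one neuron.** Suppose that $\Phi$ is tame, is affine in each direction, and has entries $\prec1$. Suppose also that $\mathcal K[\Phi]$ is dominated. Put $X_k=n^{-1}A^{-1/2}\Phi_k\Phi_k^\top A^{-1/2}$. Then $X_k\prec\varepsilon^2$.

Apply (2) to $v^\top\Phi_k$ for all $v$ at once, and truncate the prefactor at $n^\eta$. This gives $\mathbb E_kX_k\prec1/n$. By Lemma A.3, $\mathcal G[\Phi]$ is dominated.

**Second step: forward variables.** A subscript $S$ denotes the coefficient of $\prod_{\alpha\in S}\lambda_\alpha$, and $h_k=h_{k,\emptyset}$. A *monomial* is an expression

$$\Phi_k=\psi(h_k)\prod_{S\in\pi}h_{k,S},$$

where $\psi\in\mathcal A$ and $\pi$ is a family of disjoint nonempty sets. The coefficients of $\hat x^l$ and $\phi'(\hat h^l)$ are sums of monomials. So is $x^l_S\circ x^l_{S'}$ when $S$ and $S'$ are disjoint. We prove by induction on $l$ that $\mathcal K[\Phi]$, and hence $\mathcal G[\Phi]$, is dominated for all monomials and all jets.

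Work at $\hat\theta^k$ and condition on the coordinates outside block $k$. Then $h_{k,S}(x)=\chi\cdot v_S(x)$, where $\chi$ is the standard Gaussian vector of incoming weights and biases and $v_S$ is fixed. The Gram matrix $V_S$ of the vectors $v_S(x_i)$ is a sum of matrices $\mathcal G[x^{l-1}_{S'}]$ and $\mathbf 1\mathbf 1^\top$, so it is dominated.

For $S\ne\emptyset$ and $S'$ disjoint from $S$, consider the overlap

$$o_{SS'}(x):=v_S(x)\cdot v_{S'}(x)=n^{-1}x^{l-1}_S(x)\cdot x^{l-1}_{S'}(x).$$

It vanishes if $l=1$. Otherwise Jensen's inequality gives $o_{SS'}o_{SS'}^\top\preceq\mathcal G[x^{l-1}_S\circ x^{l-1}_{S'}]$, which is dominated.

We now induct on $|\pi|$. Suppose first that $\Phi_k=\psi(h_k)$. Rescale each $h_k(x_i)$ to have variance exactly $C^l(x_i,x_i)$. By Lemma B.2, this changes $h_k(x_i)$ and $\psi(h_k(x_i))$ by amounts $\prec n^{-1/2}$. The second-moment matrices of these changes have trace $\prec N/n\le\beta$, so they are dominated.

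The rescaled covariance $\tilde C$ is therefore dominated, and $\tilde C-C^l\prec n^{-1/2}$ entrywise. A second-order Taylor expansion in each covariance entry shows that the rescaled second-moment matrix equals

$$K^l_\psi+K^l_{\psi'}\circ(\tilde C-C^l)+E,$$

where $E$ has entries $\prec1/n$. This is at most $K^l_\psi+K^l_{\psi'}\circ\tilde C+\|E\|I$, which is dominated by Lemma B.1.

Now let $\Phi_k=Yh_{k,S}$, where $Y$ is a monomial with fewer factors. Then $\nabla_\chi Y=\sum_{S'}Y^{S'}v_{S'}$. The sets $S'$, including $\emptyset$, are disjoint from $S$, and the monomials $Y^{S'}$ have no more factors than $Y$. With $\delta$ taken in $\chi$,

$$\Phi_k=\delta(Yv_S)+\sum_{S'}o_{SS'}Y^{S'}.$$

Apply (G2) with $p=2$ to linear combinations over the inputs. This gives

$$\mathcal K[\Phi]\preceq C\Big(\mathcal K[Y]\circ V_S+\sum_{S'}\mathcal K[Y^{S'}]\circ\big(V_S\circ V_{S'}+o_{SS'}o_{SS'}^\top\big)\Big).$$

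The right side is dominated by Lemma B.1, which closes both inductions.

**Third step: backward variables.** We induct downward on $l$. By Lemma C.1(iii), at $\hat\theta^k$ we have

$$\hat e_k=\phi'(\hat h_k)\,n^{-1/2}\hat c\cdot\mathbb E_k\hat e^{l+1}$$

up to an error whose squared norm over the $N$ inputs is $\prec\beta$. The second-moment matrix of this error is dominated.

Under $\mathbb E_k$, the outgoing weights $\hat c$ are independent of $\hat h_k$. So the second-moment matrix of each coefficient of the main term is at most a constant times a sum of matrices

$$\mathcal K[\phi'(\hat h)_S]\circ\mathcal G[\mathbb E_ke^{l+1}_{S'}].$$

The first factor is dominated by the second step. The second is at most $\mathbb E_k\mathcal G[e^{l+1}_{S'}]$, which is dominated by induction. Lemma B.1 and the first step finish the proof. ∎

## E The Hessian Weighted by the Residuals

The next lemma shows that a sum over the data has square-root cancellation even though the weights and the jet depend on each other.

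**Lemma E.1.** *Let $r\in\mathbb R^N$ have size $1$. For every jet, put $H=\sum_ir_i\,\partial^2\hat f(x_i)$. Then*

$$\|H\|+|H\Pi_k|+\Big|\sum_ir_i\,\Pi_k\partial\hat f(x_i)\Big|\prec\sqrt{N/n}.$$

*Proof.* We have $|H\Pi_k|^2=\mathbb E_g|\Pi_kHg|^2$ for a Gaussian parameter vector $g$. So the second bound follows from the third, applied to a jet with one more Gaussian direction. It remains to bound $\sum_ir_iQ_i$, where $Q_i$ is a coefficient of $\partial^2\hat f(x_i)$ or of $\Pi_k\partial\hat f(x_i)$.

**First step: integration by parts.** Let $P_t$ be the full Ornstein–Uhlenbeck semigroup, and put $\tau=\int_0^\infty e^{-t}P_t\nabla r\,dt$, with rows $\tau_i$. Since $\mathbb Er=0$, we have $r_i=\delta(\tau_i)$. Also $\|\tau\|\prec1$. Define $\tau^k$ in the same way from $\mathbb E_kr$. By (G1), $r-\mathbb E_kr\prec\varepsilon$, so Lemma A.1 gives $|\tau-\tau^k|\prec\varepsilon$.

With $Y_m=\sum_i\tau_{im}Q_i$,

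$$\sum_ir_iQ_i=\delta(Y)+\sum_i\nabla Q_i[\tau_i].$$

Both variances in (G3) are at most $\|\tau\|^2\sum_i\|Q_i\|^2\prec N/n$. By Lemma A.2, $\delta(Y)\prec\sqrt{N/n}$.

By the chain rule, the last sum consists of boundedly many coefficients of $\sum_i\partial_{p_i}\partial^2\hat f(x_i)$, or of $\sum_i\Pi_k\partial_{p_i}\partial\hat f(x_i)$. Here the $p_i$ are the columns of $p=(\nabla\Gamma_\alpha)\tau^\top$ or of $p=(\nabla\theta_0)\tau^\top$. In either case $|p|\prec\sqrt N/\varepsilon\le\sqrt n$.

Set $p^k=(\nabla\Gamma^k_\alpha)(\tau^k)^\top$ or $p^k=(\nabla\theta_0)(\tau^k)^\top$, respectively. This matrix does not depend on block $k$, and $\Pi_kp^k=0$. Lemma A.1 gives $|\nabla(\Gamma_\alpha-\Gamma^k_\alpha)|\prec1$, so $|p-p^k|\prec1$. By Lemma C.1(ii) for $p-p^k$ and Lemma C.1(iv) for $p^k$,

$$\sum_i|p_i|_{k,x_i}^2\prec1 .\tag{5}$$

Lemma C.1(ii), (5) and Cauchy–Schwarz give $\sum_i|\Pi_k\partial_{p_i}\partial\hat f(x_i)|\prec\sqrt{N/n}$. This proves the third bound.

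**Second step: the operator norm.** Define tame positive semidefinite matrices $X_k$ by

$$q^\top X_kq=\sum_i|p_i|_{k,x_i}^2\,|q|_{k,x_i}^2 .$$

By (5), $X_k\prec1$. Apply Lemma C.1(iv) to a measurable top eigenvector of the restriction of $\mathbb E_kX_k$ to $\ker\Pi_k$. Together with (5), this shows that the restriction has norm $\prec1/n$. Hence $\mathbb E_kX_k\preceq\Omega'(\Pi_k+I/n)$ for some $\Omega'\prec1$. Lemma A.3, applied in each layer, gives $\sum_kX_k\prec1$.

For unit $q$, Lemma C.1(ii) and Cauchy–Schwarz now give

$$\Big|\sum_i\partial^3\hat f(x_i)[p_i,q,q]\Big|\le\frac{\Omega}{\sqrt n}\Big(\sum_{i,k}|q|_{k,x_i}^2\Big)^{1/2}\Big\|\sum_kX_k\Big\|^{1/2}+\frac{\Omega\sqrt N\,|p|}{n}.$$

The supremum of the right side over $q$ is $\prec\sqrt{N/n}$. ∎

## F Proof for Regularized Gradient Flow

### F.1 Each order gains a factor $\varepsilon$

Put $F(\theta)=A^{-1/2}f(\mathbf x,\theta)$ and $B=A^{-1/2}\Theta A^{-1/2}$. Let the parameter vectors $\Gamma_1,\Gamma_2,\dots$ and the vector $u\in\mathbb R^N$ have size $1$. Define

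$$U_j=\partial^{j+1}F(\theta_0)[\Gamma_1,\dots,\Gamma_j,\cdot],\qquad H_j=u^\top\partial^{j+2}F(\theta_0)[\Gamma_1,\dots,\Gamma_j,\cdot,\cdot].$$

Apply Lemmas C.1, D.1 and E.1 to the directions $\Gamma_\alpha/\varepsilon$ and to $r=\sqrt\beta A^{-1/2}u$. This gives

$$\|U_j\|\prec\varepsilon^j,\qquad|U_j\Pi_k|+\|H_j\|+|H_j\Pi_k|+|\Pi_kU_j^\top u|\prec\varepsilon^{j+1}.\tag{6}$$

**Lemma F.1.** *(a) The vectors $U_j^\top u$ and $U_j\Gamma_{j+1}$ have size $\varepsilon^j$.*

*(b) We have $U_0U_0^\top-B\prec\varepsilon$, and $(U_0U_0^\top-B)u$ has size $\varepsilon$.*

*Proof.* Tameness is preserved by these operations, and the symmetries follow from $F(\iota\theta)=-F(\theta)$.

(a) The product rule gives

$$\nabla(U_j^\top u)=H_j\nabla\theta_0+\sum_{\alpha\le j}H_{j-1}\nabla\Gamma_\alpha+U_j^\top\nabla u,\qquad\nabla(U_j\Gamma_{j+1})=U_{j+1}\nabla\theta_0+\sum_{\alpha\le j+1}U_j\nabla\Gamma_\alpha,$$

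where the matrix in the $\alpha$th summand omits $\Gamma_\alpha$. By (6), each term has operator norm $\prec\varepsilon^j$, and its restriction to block $k$ has Frobenius norm $\prec\varepsilon^{j+1}$. The bound on $\Pi_kU_j^\top u$ is part of (6).

(b) Append a fresh standard Gaussian $\zeta'\in\mathbb R^N$ to $\zeta$. By (a), $U_0^\top\zeta'$ has size $1$. Consider the Gaussian series $\partial^2F[g,\cdot]U_0^\top$. Its two variances in (G3) are

$$\sup_{|v|=1}\mathbb E_{\zeta'}\big|v^\top\partial^2F[U_0^\top\zeta',\cdot]\big|^2\qquad\text{and}\qquad\sup_{|v|=1}\big|\partial^2F[U_0^\top v,\cdot]\big|^2 .$$

The first is $\prec\varepsilon^2$ by (6). The second is at most $\beta^{-1}\|U_0\|^2\sum_i\|\partial^2f(x_i)\|^2\prec\varepsilon^2$. By (G1), $U_0U_0^\top-\mathbb EU_0U_0^\top\prec\varepsilon$. Lemma B.2 gives $\mathbb EU_0U_0^\top-B\prec\varepsilon^2$. This proves the first claim.

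The Jacobian of $(U_0U_0^\top-B)u$ is

$$(U_0U_0^\top-B)\nabla u+\big(\partial^2F[U_0^\top u,\cdot]+U_0H_0\big)\nabla\theta_0 .$$

All the required bounds follow directly from (6) and (a), except $|U_0H_0\Pi_k|\prec\varepsilon^2$. For this one, write $|U_0H_0\Pi_k|^2=\mathbb E_{\zeta'}|\Pi_kH_0U_0^\top\zeta'|^2$. Then use the last bound in (6) with $j=1$ and $\Gamma_1=U_0^\top\zeta'$. ∎

### F.2 Approximating the trajectory

Let $\xi=A^{-1/2}(\mathbf y-m(\mathbf x))$. It has size $1$, by the assumption on the labels. Put

$$\Delta_t=\theta_t-\theta_0,\qquad u_t=A^{1/2}(\mathbf y-\tilde f(\mathbf x,\theta_t)).$$

With $U=\partial F(\theta_0+\Delta)$, define

$$\mathcal E(\Delta,u)=(UU^\top-B)u+\beta\big(F(\theta_0+\Delta)-F(\theta_0)-U\Delta\big).$$

The flow (1) becomes $\dot\Delta=U^\top u-\beta\Delta$ and $\dot u=-Au+\beta A\xi-A\mathcal E$, with $\Delta_0=0$ and $u_0=A\xi$. Equivalently, the path $Z=(\Delta,u)$ is a fixed point of

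$$\Psi(Z)_t=\Big(\int_0^te^{-\beta(t-s)}(U^\top u)_s\,ds,\ \ (\beta I+\Theta e^{-At})\xi-\int_0^tAe^{-A(t-s)}\mathcal E_s\,ds\Big).$$

Let $\ell_t=\beta+(t+1/\|A\|)^{-1}$. Both $\|Ae^{-At}\|$ and $\|\beta I+\Theta e^{-At}\|$ are $O(\ell_t)$. The function $\ell$ is decreasing and $\ell_{t/2}\le2\ell_t$, so for $t\le T$,

$$\int_0^T\ell_s\,ds\le C(\log n)^2,\qquad\int_0^t\ell_{t-s}\ell_s\,ds\le C(\log n)^2\ell_t .\tag{7}$$

**First step: Picard iteration.** Define $\mathcal E_K$ and $\Psi_K$ by replacing $F$ with its Taylor polynomial $F_K$ of degree $K$ at $\theta_0$. By Lemma F.1, $\mathcal E_K$ is a finite sum of multilinear maps. Its terms of degree one and two multiply sizes by $\varepsilon$, and its higher terms multiply sizes by at most $\varepsilon^2$. Similarly, $U^\top u$ equals $U_0^\top u$ plus terms that multiply sizes by at most $\varepsilon$.

Set $Z^{(0)}=0$ and $Z^{(j+1)}=\Psi_K(Z^{(j)})$. By induction and (7), the two components of $Z^{(j)}_t$ have sizes $1$ and $\ell_t$. By multilinearity, those of $Z^{(j+1)}_t-Z^{(j)}_t$ have sizes $a_j$ and $b_j\ell_t$, where

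$$a_0=0,\quad b_0=1,\qquad a_{j+1}=b_j+\varepsilon a_j,\qquad b_{j+1}=\varepsilon(a_j+b_j).\tag{8}$$

Thus $a_j+\varepsilon^{-1/2}b_j\le C_j\varepsilon^{(j-1)/2}$. Put $\bar Z=(\bar\Delta,\bar u)=Z^{(K)}$.

**Second step: the Taylor remainder.** We claim that $F-F_K$ and its first two derivatives at $\theta_0+\bar\Delta_t$ are $\prec n^C\varepsilon^{K-1}$, with $C$ independent of $K$.

By Lemma C.1(i), the term of order $j$ in the Taylor expansion of $h_k(\theta_0+\bar\Delta_t)$ is $\prec\varepsilon^j$. All derivatives of $\phi$ of positive order are bounded. Induction on the layers therefore shows that $h_k$, and each $\phi^{(i)}(h_k)$, differs from its expansion of order $K$ by $\prec n^C\varepsilon^{K+1}$. Each layer amplifies the error by only a fixed power of $n$.

The entries of $F$, $\partial F$ and $\partial^2F$ are sums of $n^C$ products, with coefficients at most $n^C$, of boundedly many weights and values $\phi^{(i)}(h_k)$. Each weight changes by $\prec\varepsilon$, and the output bias enters linearly. The claim follows.

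**Third step: comparison with the flow.** Equip continuous paths on $[0,T]$ with the norm

$$\|Z\|_*=\sup_t|\Delta_t|+\varepsilon^{-1/2}\sup_t|u_t|/\ell_t .$$

The quantities above are Lipschitz in $t$ with constants polynomial in $n$ and $|\omega|$. A net of polynomial size therefore extends our bounds to suprema over $t$. A vector of size $s$ has norm $\prec\sqrt n\,s$. So for any $D'$ we can fix $K$ such that

$$\|\Psi(\bar Z)-\bar Z\|_*\le n^{-D'}$$

with overwhelming probability.

Write $H_u=u^\top\partial^2F(\theta_0+\Delta)$. The derivative of $\mathcal E$ in the direction $(\Delta',u')$ is

$$(UU^\top-B)u'+UH_u\Delta'+\partial^2F[U^\top u-\beta\Delta,\Delta'],$$

and that of $U^\top u$ is $U^\top u'+H_u\Delta'$. At $\bar Z_t$, the second step, (6) and Lemma F.1 give

$$U\prec1,\qquad UU^\top-B\prec\varepsilon,\qquad H_u\prec\varepsilon\ell_t,\qquad\partial^2F[U^\top u-\beta\Delta,\cdot]\prec\varepsilon\ell_t .$$

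By (7), the derivative of $\Psi$ at $\bar Z$ has operator norm $\prec\sqrt\varepsilon$ for $\|\cdot\|_*$. With overwhelming probability, the second derivative of $\Psi$ is at most $n^C$ on the unit ball around $\bar Z$, with $C$ independent of $K$.

For $D'$ large, $\Psi$ is therefore a contraction of the ball of radius $2n^{-D'}$ around $\bar Z$. By uniqueness for ordinary differential equations, its fixed point is the flow. Hence, with overwhelming probability,

$$\|Z-\bar Z\|_*\le2n^{-D'}.\tag{9}$$

**Fourth step: convergence.** The Hessian of $\mathcal L^\beta$ is $J^\top J+\beta I-H_u$. By (9), it is at least $(\beta-n^{-\gamma/4}\ell_t)I$ along the flow for $t\le T$. Differentiating $|\dot\theta_t|^2$ and using (7) gives

$$|\dot\theta_T|\le n^Ce^{-(\log n)^2}.$$

Since $\ell_T\le2\beta$, the Hessian is at least $\beta I/2$ in a ball of radius $n^{-C}$ around $\theta_T$. While the flow stays in this ball, its speed decays at rate $\beta/2$, so it travels at most $2|\dot\theta_T|/\beta$. This is smaller than any power of $n$. The flow thus remains in the ball and converges, and it suffices to estimate the prediction at time $T$.

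### F.3 The error at a test point

Extend the training inputs by $N$ copies of $x$, and mark quantities for this design by a subscript $+$. Lemma F.1 applies to this design, since doubling $N$ changes $\varepsilon$ by a constant factor. Put

$$\mathsf R=A^{-1/2}\,(I_N\ \ 0)\,A_+^{1/2},\qquad v=A_+^{1/2}\begin{pmatrix}-w_x\\ N^{-1}\mathbf 1\end{pmatrix}.$$

Then $\mathsf R\mathsf R^\top=I$, $F=\mathsf RF_+$ and $|v|^2=\sigma(x)^2+\beta/N$. The feature-space formula for the posterior variance gives

$$\sigma(x)^2\ge\frac{\beta\,\Theta(x,x)}{\beta+\operatorname{tr}\Theta}\ge\frac{\beta}{2N}.$$

So $|v|\le2\sigma(x)$.

We have $v^\top F_+=f(x,\cdot)-w_x^\top f(\mathbf x,\cdot)$. Since $\Theta(\mathbf x,x)-\Theta w_x=\beta w_x$, we also have $v^\top B_+\mathsf R^\top u=\beta w_x^\top A^{-1/2}u$. Therefore

$$\begin{aligned}\beta\big(\tilde f(x,\theta_t)-\mu(x)\big)&=v^\top\Big(\beta\big(F_+(\theta_t)-F_+(\theta_0)\big)-B_+\mathsf R^\top u_t\Big)\\&=v^\top\mathcal E_+(\Delta_t,\mathsf R^\top u_t)-v^\top\partial F_+(\theta_t)\,\dot\theta_t .\end{aligned}$$

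Take $K$ large. By Appendix F.2, with overwhelming probability,

$$\sup_{t\ge T}\big|\tilde f(x,\theta_t)-\mu(x)-\mathcal X(x)\big|\le n^{-2},\qquad\mathcal X(x):=\beta^{-1}v^\top\mathcal E_{+,K}(\bar\Delta_T,\mathsf R^\top\bar u_T).\tag{10}$$

The vector $\mathcal E_{+,K}(\bar\Delta_T,\mathsf R^\top\bar u_T)$ has size $\varepsilon\ell_T\le2\varepsilon\beta$. So $\mathcal X(x)$ has mean zero and $\nabla\mathcal X(x)\prec\varepsilon|v|$. By (G1), $\mathcal X(x)\prec\varepsilon\sigma(x)$. Since $\varepsilon\sigma(x)\ge(2n)^{-1/2}$, Theorem 4.1 follows from (10). ∎

## G Proof for Posterior Samples

Let $J'$ and $\hat\Theta'$ be the Jacobian and the empirical NTK at $\theta_0'$. By Lemma F.1(b), $\hat\Theta'+\beta I\preceq2A$ with overwhelming probability. Condition on such a $\theta_0'$. The centered labels $\mathbf y+\nu-m(\mathbf x)-J'(\mathbf x)g$ are then Gaussian with covariance at most $(\kappa+2)A$. Theorem 4.1 gives the first bound of Theorem 5.1, with

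$$G(x)=\big(J'(x)-w_x^\top J'(\mathbf x)\big)g+w_x^\top\nu .$$

Extend the design by $N$ copies of each of $x$ and $x'$, and define $v,v'$ as in Appendix F.3. If $\hat\Theta'$ is replaced by $\Theta$ in the conditional covariance of $G$, the result is $\Sigma$. Hence

$$\hat\Sigma(x,x')-\Sigma(x,x')=v^\top A_+^{-1/2}(\hat\Theta'_+-\Theta_+)A_+^{-1/2}v'\prec\varepsilon\,\sigma(x)\sigma(x'),$$

again by Lemma F.1(b). This proves Theorem 5.1. ∎

## H Proof of the Lower Bound

Enlarge the input space if necessary, and choose a unit vector $x'$ orthogonal to $x,x_1,\dots,x_N$. The errors at $x$ and $x'$ have the same law. By (10) and $\mathcal X\prec\varepsilon$, it suffices to prove that $\mathbb E(\mathcal X(x)-\mathcal X(x'))^2\ge cN/n$.

**First step: the leading term.** By (8), $\bar u_T$ differs from $\beta\xi$ by a vector of size $\varepsilon\beta$. Likewise, $\bar\Delta_T$ differs by a vector of size $\varepsilon$ from the first component of $Z^{(2)}_T$, which is linear in $\xi$. The terms of $\mathcal E_{+,K}$ of degree three or more multiply sizes by at most $\varepsilon^2$. Up to an error $\prec\varepsilon^2$, we therefore have

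$$\mathcal X(x)=v^\top A_+^{-1/2}(\hat\Theta_+-\Theta_+)A_+^{-1/2}\mathsf R^\top\xi+(\text{a quadratic form in }\xi).$$

Since $w_x=w_{x'}$, the linear parts at $x$ and $x'$ differ by $\mathbf d^\top A^{-1/2}\xi$, where $d_i=\hat\Theta(x,x_i)-\hat\Theta(x',x_i)$. The linear and quadratic parts are orthogonal in $L^2$.

Here $A=a_1I+a_2\mathbf 1\mathbf 1^\top$ for positive constants $a_1,a_2$, and $\xi$ is standard Gaussian. By exchangeability,

$$\mathbb E(\mathbf d^\top A^{-1/2}\xi)^2\ge a_1^{-1}\,\mathbb E\,\mathbf d^\top(I-\mathbf 1\mathbf 1^\top/N)\mathbf d=\frac{N-1}{2a_1}\,\mathbb E(d_1-d_2)^2 .$$

Since $n^\eta\varepsilon^2=o(\varepsilon)$ for small $\eta$, it remains to show that $\mathbb E(d_1-d_2)^2\ge c/n$.

**Second step: fluctuations of the empirical NTK.** Averaging $\hat\Theta(x,x_i)$ over the output weights gives

$$1+\frac1n\sum_k\Big(\phi(h^L_k(x))\,\phi(h^L_k(x_i))+\phi'(h^L_k(x))\,\phi'(h^L_k(x_i))\,\partial h^L_k(x)\cdot\partial h^L_k(x_i)\Big).$$

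The summands are independent and identically distributed given the layers below $L$. The inner product is the empirical NTK of a network with $L-1$ hidden layers. It converges in probability to $\vartheta:=\Theta^L(x,x_i)\ge0$ (Yang, 2020), and its moments are bounded. It follows that $\liminf_nn\,\mathbb E(d_1-d_2)^2\ge\operatorname{Var}Y$, where

$$Y=(\phi(h)-\phi(h'))(\phi(h_1)-\phi(h_2))+\vartheta\,(\phi'(h)-\phi'(h'))(\phi'(h_1)-\phi'(h_2))$$

and $(h,h',h_1,h_2)$ is centered Gaussian with covariance $C^L$ on $x,x',x_1,x_2$.

Since $\phi$ is not constant, induction on the layers shows that these four variables have a common correlation in $[0,1)$. Their law therefore has full support. The continuous function $Y$ vanishes when $h=h'$, and it is positive when $(h,h')=(h_1,h_2)$ and $\phi(h)\ne\phi(h')$. Hence $\operatorname{Var}Y>0$, which proves Theorem 4.3. ∎
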